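# Non-parametric estimation of Stochastic Differential Equations with equal-count bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conditional expectation estimators for a scalar diffusion when the $N$ observed increments are sorted by their starting points and cut into bins of $M$ points each. Such bins depend on the whole trajectory, so the noise in them is no longer independent. We work in the variable which makes the noise additive, and assume that it ranges over $\mathbb R$ and that the derivative of its drift is bounded above. If this drift is non-increasing and the initial point is fixed, the sorted noise, together with the rank of the last observation, is exactly an independent sample conditioned on an event of probability $1/(N+1)$. This holds for every $N$ and every time-step, and it characterizes non-increasing drifts. For stationary data and a potential which is uniformly convex at infinity, such as the double well, the squared Wasserstein distance between the normalized sorted increments and $N$ independent Gaussians is at most $(2+o(1))\log N$, uniformly over time-steps below an explicit constant. The order $\log N$ in this uniform bound cannot be improved. We also prove that sorting biases the cumulative drift estimate towards a restoring force, and we give an exact formula for the mean of the sorted noise.

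## 1 Introduction

Drift and diffusion coefficients are often recovered from a time-series by averaging the increments, and their squares, over bins in the state-space. Chen and Timofeyev [1] analyze these estimators under the requirement that every bin holds exactly $M$ points. They find that the leading term in the mean squared error (MSE) of the drift is of order $(M\Delta t)^{-1}$, and they note that the mesh need not be uniform.

There are two natural ways to obtain $M$ points in every bin. One can fix the bins in advance, run the process until all of them are full, and keep the first $M$ visits to each. Every increment is then assigned before it is generated, so the retained Brownian increments are independent. For a dataset which is already given, one can instead sort the observations and cut them into consecutive groups of $M$, so that nothing is discarded. The bin of an increment now depends on the whole future of the trajectory, which in turn depends on that increment. In this paper we ask what the law of the noise is in the second case, and whether the error $(M\Delta t)^{-1}$ survives.

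For independent regression data, sorting by the covariate leaves the errors conditionally independent [2]. For time-series, sorted residuals appear in arranged autoregression [3, 4] and in marked empirical processes [5], where they are treated asymptotically. The closest exact results concern steps whose law does not depend on the state. Assaf, Forman and Pitman [6], generalizing a theorem of Jeulin, showed that sorting the increments of a simple random walk or of Brownian motion gives the law of the Vervaat transform; that law is studied in [7]. In combinatorics the same operation is the sweep map [8], which Thomas and Williams [9] proved to be a bijection (see also [10]). These results do not apply to a state-dependent drift, which is the case needed for estimation.

We treat such drifts under the assumptions (S), (M) and (C) of section 2. For non-increasing drifts, section 3 gives the exact law of the sorted noise, without stationarity or mixing. Section 4 gives the sign of the cumulative bias and an exact formula for the mean of the sorted noise, assuming only (S). Section 5 shows that the whole sorted noise vector is within $O(\sqrt{\log N})$ of an independent one, both for non-increasing drifts and for stationary confining ones with a bounded time-step. It then derives the MSE for additive noise. Section 6 applies the results to the models in [1], and section 7 summarizes them. The longer calculations are in the appendices.

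## 2 Estimation of drift and diffusion with equal-count bins

We consider the equation
$$dX=A(X)\,dt+D(X)\,dW \tag{1}$$
on an interval, where $A\in C^1$, $D\in C^2$, $D>0$, and $X(0)$ is independent of $W$. The increasing change of variable $Y=H(X)$ with $H'=1/D$ gives
$$dY=B(Y)\,dt+dW,\qquad B\circ H=A/D-D'/2 . \tag{2}$$
It changes neither the ordering of the observations nor $W$. If $D$ is constant, then $B'\circ H=A'$. We always assume

**(S)** $H$ maps the state interval onto $\mathbb R$, and $\kappa:=\sup_y\max(B'(y),0)<\infty$.

Some results need one of the following conditions in addition.

**(M)** $B$ is non-increasing. The initial distribution is arbitrary.

**(C)** $B'(y)\le -c_0<0$ for $|y|\ge R$, and the process is stationary.

Under (C) we write $\rho\propto\exp(2\int B)$ and $F$ for the stationary density and distribution function of $Y$. Generic constants $C,c>0$ depend only on $B$.

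### 2.1 Estimators for a given time-series

Let $t_j=j\Delta t$, $X_j=X(t_j)$ and $Y_j=Y(t_j)$. The data are $X_0,\dots,X_N$, where $N=KM$, and we set $T=N\Delta t$. Let $r_j\in\{1,\dots,N\}$ be the rank of $X_j$ among $X_0,\dots,X_{N-1}$. Let $r_*\in\{0,\dots,N\}$ be the number of these points which lie below $X_N$. The index sets $M_k=\{j:(k-1)M<r_j\le kM\}$, $k=1,\dots,K$, have $M$ elements each, and the estimators of [1] become
$$\hat A_k=\frac1{M\Delta t}\sum_{j\in M_k}(X_{j+1}-X_j),\qquad \hat D_k^2=\frac1{M\Delta t}\sum_{j\in M_k}(X_{j+1}-X_j)^2 .$$

We write $\int_j$ for an integral over $[t_j,t_{j+1}]$, and compare $\hat A_k$ with the average of the drift along the same steps,
$$\bar A_k=\frac1{M\Delta t}\sum_{j\in M_k}\int_jA(X(s))\,ds .$$
The difference between $\bar A_k$ and the value of $A$ at the center of the bin is the usual discretization error. We study the statistical error $\hat A_k-\bar A_k$.

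The pieces $W^j(s)=W(t_j+s)-W(t_j)$, $0\le s\le\Delta t$, are independent, and we denote their common law by $\gamma$. Put $\Delta W_j=W^j(\Delta t)$. The *sorted noise* is
$$W^{(i)}=W^j,\qquad \xi_i=\Delta W_j/\sqrt{\Delta t},\qquad\text{where } r_j=i .$$
For constant $D$ we have
$$\hat A_k-\bar A_k=\frac{D}{\sqrt{M\Delta t}}\,Z_k,\qquad Z_k=\frac1{\sqrt M}\sum_{i=(k-1)M+1}^{kM}\xi_i . \tag{3}$$
For variable $D$, formula (3) holds for the estimator computed from the $Y_j$, with the same bins and with $1$ in place of $D$.

### 2.2 Dependence on the driving path

By (S), the equation $y(t)=y+\int_0^tB(y(s))\,ds+w(t)$ has a unique global solution for every continuous $w$ with $w(0)=0$. The solution is continuous in $(y,w)$. We put $f(y,w)=y(\Delta t)$, so that $Y_{j+1}=f(Y_j,W^j)$. If $w$ is replaced by $w+zh$ with $h$ Lipschitz and $h(0)=0$, then
$$\frac{\partial y(t)}{\partial y}=e^{\int_0^tB'(y(v))dv},\qquad \frac{\partial y(t)}{\partial z}=\int_0^te^{\int_s^tB'(y(v))dv}\,h'(s)\,ds . \tag{4}$$

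We often *vary an increment* $z=W(b)-W(a)$. This means that we condition on $Y_0$, on the Brownian bridge over $[a,b]$, and on the increments outside $[a,b]$. All of these are independent of $z$. By (4), $Y(t)$ does not depend on $z$ for $t\le a$ and is strictly increasing in $z$ for $t>a$. In particular, the transition laws have no atoms, and the observations are almost surely distinct.

## 3 Distribution of the Sorted Noise

The main observation is that, for non-expanding dynamics, the sorted noise determines the order in which it was used.

Fix maps $g_1,\dots,g_N:\mathbb R\to\mathbb R$, a point $y$, and $m\in\{0,\dots,N\}$. A bijection $\sigma:\{0,\dots,N-1\}\to\{1,\dots,N\}$ generates the orbit $y_0=y$, $y_{j+1}=g_{\sigma(j)}(y_j)$. We call $\sigma$ *consistent* if

- the points $y_0,\dots,y_N$ are distinct;
- for each $j<N$, the rank of $y_j$ among $y_0,\dots,y_{N-1}$ is $\sigma(j)$;
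- exactly $m$ of the points $y_0,\dots,y_{N-1}$ lie below $y_N$.

**Lemma 1.** *If all $g_i$ are 1-Lipschitz, then at most one $\sigma$ is consistent.*

For translations $g_i$, this is the injectivity of the sweep map [9, 10] in the absence of ties.

*Proof.* Let $(h_0,\dots,h_N)$ be the list $(g_1,\dots,g_N)$ with the constant map $h_m\equiv y$ inserted after its first $m$ entries. Suppose that $\sigma$ is consistent, and let $x_0<\dots<x_N$ be its sorted orbit. For $l\ne m$ the map $h_l$ sends $x_l$ to the next point of the orbit, and $h_m$ sends the last point to the first. Hence the numbers $h_l(x_l)$ are a rearrangement of the $x_l$.

Let $x'$ be the sorted orbit of another consistent bijection, and suppose that $\delta=\max_i|x_i'-x_i|>0$. Among the indices attaining $\delta$, let $i$ be the one for which $x_i$ is visited first by the orbit of $\sigma$.

Suppose that $x_i'=x_i+\delta$. There are $i+1$ indices $l$ with $h_l(x_l)\le x_i$, and only $i$ indices with $h_l(x_l')<x_i'$. Thus some $l$ satisfies
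$$h_l(x_l)\le x_i,\qquad h_l(x_l')\ge x_i+\delta .$$
Since $|h_l(x_l')-h_l(x_l)|\le|x_l'-x_l|\le\delta$, we obtain $h_l(x_l)=x_i$ and $|x_l'-x_l|=\delta$. Also $l\neq m$, because $h_m$ is constant. So $x_l$ is visited just before $x_i$, which contradicts the choice of $i$. The case $x_i'=x_i-\delta$ is the same, counting from the top.

Therefore $x=x'$. Both orbits start at $y$ and use the map with index $l$ at $x_l$, so the two bijections coincide. ∎

Let $\mu$ be the product of the uniform distribution on $\{0,\dots,N\}$ and $\gamma^{N}$. Let $E_y$ be the set of $(m,w_1,\dots,w_N)$ for which the maps $g_i=f(\cdot,w_i)$, started from $y$, admit a consistent $\sigma$.

**Theorem 1.** *Let $\nu$ be the law of $(r_*,W^{(1)},\dots,W^{(N)})$.*

*(a) Assume (M) and $Y_0=y$. For every $N$ and $\Delta t$,*
$$\nu=\mu(\,\cdot\mid E_y),\qquad \mu(E_y)=\frac1{N+1}.$$
*Consequently, for every initial distribution,*
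$$\nu\le(N+1)\,\mu . \tag{5}$$

*(b) If $B'>0$ at some point, then (5) fails for $N=2$, for every $\Delta t$ and every initial point $y$.*

*Proof.* For a fixed $\sigma$, rearranging the pieces $W^j$ by $\sigma$ preserves $\gamma^N$. The event that $r_j=\sigma(j)$ for all $j$ and $r_*=m$ is the event that $\sigma$ is consistent for the rearranged pieces. Summing over $\sigma$ gives
$$\frac{d\nu}{d\mu}(m,w)=(N+1)\,\#\{\sigma\text{ consistent for }(m,w)\}. \tag{6}$$

(a) By (M) and (4), the maps $f(\cdot,w_i)$ are 1-Lipschitz. By Lemma 1 the density (6) equals $(N+1)\mathbf 1_{E_y}$, and it integrates to one. Averaging over $y$ gives (5).

(b) Take a continuous path $\eta$ with $\eta(0)=\eta(\Delta t)=y$ and $\int_0^{\Delta t}B'(\eta)\,ds>0$. One exists, since the path can spend most of its time at a point where $B'>0$. It is the solution driven by $b^0(s)=\eta(s)-y-\int_0^sB(\eta)$. By (4), $f(y_1,b^0)>y_1$ for some $y_1>y$. Choose a path $a$ with $f(y,a)=y_1$, and put $b(s)=b^0(s)-\varepsilon s$. For small $\varepsilon>0$,
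$$y<f(y,a)<f(f(y,a),b),\qquad f(y,b)<y<f(f(y,b),a).$$
Thus both bijections are consistent for $m=2$ and all $(w_1,w_2)$ near $(a,b)$. This set has positive measure, and on it the density (6) equals $2(N+1)$. ∎

Under (M), inequality (5) transfers every probability bound for independent noise to the sorted noise. For example, take a union bound over the $N(N+1)/2$ blocks of consecutive ranks. For constant $D$, with probability at least $1-\alpha$,
$$|\hat A-\bar A|\le D\sqrt{\frac{2\log\big((N+1)^3/\alpha\big)}{M\Delta t}} \tag{7}$$
simultaneously for all blocks of all sizes $M$. Here $\hat A$ and $\bar A$ are computed on the block. The bins may therefore overlap, and they may be chosen after inspecting the data. No mixing time enters (7).

## 4 Bias of the Drift Estimator

The sorted noise does not have mean zero. In this section we study
$$\beta_r=\sqrt{\Delta t}\,\sum_{i\le r}\mathbb E\,\xi_i=\sum_{j=0}^{N-1}\mathbb E\big[\mathbf 1\{r_j\le r\}\,\Delta W_j\big],\qquad \beta_0=\beta_N=0 .$$

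### 4.1 Sign of the bias

**Lemma 2.** *Let $v(s)\ge0$ be continuous and adapted to $(Y_0,W)$ on $[t_j,t_{j+1}]$, with $\mathbb E\int_jv^2ds<\infty$. Then $\mathbb E\big[\mathbf 1\{r_j\le r\}\int_jv\,dW\big]\ge0$ for every $r$.*

*Proof.* By linearity and approximation in $L^2$, it suffices to take $v=v_0\mathbf 1_{(a,b]}$. Here $t_j\le a<b\le t_{j+1}$, and $v_0\ge0$ is bounded and known at time $a$. Vary $z=W(b)-W(a)$. Then $v_0$ and $Y_0,\dots,Y_j$ stay fixed, while all later observations increase with $z$. Hence $\mathbf 1\{r_j\le r\}$ is non-decreasing in $z$, and its covariance with $z$ is non-negative. ∎

If $\mathbb E\int_0^TD^2(X)\,ds<\infty$, we can take $v=D(X)$ and obtain
$$\sum_{l=1}^k\mathbb E(\hat A_l-\bar A_l)\ge0\quad\text{for all }k,\qquad\text{with equality for }k=K. \tag{8}$$
Wherever we cut the bins, the lower ones are in total biased upwards and the upper ones downwards. Sorting therefore adds an artificial restoring force. This is a non-parametric counterpart of the classical downward bias of estimated autocorrelations [11].

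### 4.2 Exact formula

Start (2) at $x$, fix $n\ge1$, and vary $z=\Delta W_0$. Let $z_n=\inf\{z:Y_n>x\}\in[-\infty,\infty]$. If $z_n$ is finite, the choice $z=z_n$ produces a loop which returns to $x$ after $n$ steps. Let $\varphi$ be the $N(0,\Delta t)$ density, with $\varphi(\pm\infty)=0$. For $0\le p\le n-1$ define
$$\omega_{n,p}(x)=\Delta t\;\mathbb E_x\Big[\varphi(z_n)\,\mathbf 1\{\text{at }z=z_n,\text{ exactly }p\text{ of }Y_1,\dots,Y_{n-1}\text{ lie below }x\}\Big].$$
Since $\int_a^\infty z\varphi(z)\,dz=\Delta t\,\varphi(a)$, we have
$$c_n(x):=\sum_{p}\omega_{n,p}(x)=\mathbb E_x\big[\Delta W_0\,\mathbf 1\{Y_n>x\}\big]. \tag{9}$$

The finite $z_n$ are almost surely distinct. Indeed, $z_n=z_{n'}$ with $n<n'$ would force the pieces $W^n,\dots,W^{n'-1}$ to carry $x$ exactly to $x$. We denote by $Y_{s:m}$ the $s$-th smallest of $Y_0,\dots,Y_{m-1}$.

**Theorem 2.** *Under (S), for every initial distribution and all $N$, $\Delta t$ and $r$,*
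$$\beta_r=\sum_{n=1}^{N-1}\ \sum_{\substack{0\le p\le n-1\\ 1\le r-p\le N-n}}\mathbb E\,\omega_{n,p}\big(Y_{r-p:N-n}\big). \tag{10}$$

*Proof.* Fix $j$ and vary $z=\Delta W_j$. Let $z_n$ be the thresholds defined above for the process restarted at $Y_j$, with $1\le n\le N-1-j$. The rank $r_j$ decreases by one as $z$ passes each finite $z_n$, and it is otherwise constant.

Let $G_n$ be the event that, at $z=z_n$, exactly $r-1$ of the points $Y_0,\dots,Y_{N-1}$ lie strictly below $Y_j$. As a function of $z$, the indicator $\mathbf 1\{r_j\le r\}$ is either constant, or equal almost everywhere to $\mathbf 1\{z>z_n\}$ for the unique $n$ such that $z_n$ is finite and $G_n$ holds. Therefore
$$\mathbb E\big[\mathbf 1\{r_j\le r\}\Delta W_j\big]=\sum_{n=1}^{N-1-j}\Delta t\;\mathbb E\big[\varphi(z_n)\mathbf 1_{G_n}\big].$$

At $z=z_n$ we have $Y_{j+n}=Y_j$, and we erase this loop. The remaining points $Y_0,\dots,Y_j,Y_{j+n+1},\dots,Y_{N-1}$ are the first $N-n$ observations of the solution driven by the noise with $W^j,\dots,W^{j+n-1}$ deleted. This solution has the law of $Y$ and is independent of the deleted pieces. The loop and $z_n$ depend only on $Y_j$ and on the deleted pieces.

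If $p$ interior points of the loop lie below $Y_j$, then $G_n$ says that $Y_j$ has rank $r-p$ among the remaining points. Hence the $n$-th term equals
$$\sum_p\mathbb E\big[\omega_{n,p}(Y_j)\,\mathbf 1\{Y_j\text{ has rank }r-p\text{ among }Y_0,\dots,Y_{N-n-1}\}\big].$$
Summing over $j=0,\dots,N-n-1$ and over $n$ gives (10). ∎

### 4.3 Bias for short trajectories

Let $B=0$. Then $z_n=-(\Delta W_1+\dots+\Delta W_{n-1})$, and the weight $\varphi(z_n)$ turns the loop into a Gaussian bridge, with total mass $(2\pi n\Delta t)^{-1/2}$. The increments of this bridge are invariant under cyclic shifts, so $p$ is uniform on $\{0,\dots,n-1\}$. Thus $\omega_{n,p}=\sqrt{\Delta t/2\pi}\;n^{-3/2}$. The inner sum in (10) has $\min(n,r,N-n,N-r)$ terms. Taking differences in $r$ gives
$$\mathbb E\,\xi_i=-\mathbb E\,\xi_{N+1-i}=\frac1{\sqrt{2\pi}}\sum_{n=i}^{N-i}n^{-3/2},\qquad 1\le i\le\frac{N+1}2 . \tag{11}$$

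The sum in (11) equals $4(\sqrt i-\sqrt{i-1})+O(i^{-3/2}+N^{-1/2})$. For $k\le K/2$ this yields
$$\mathbb EZ_k=\sqrt{8/\pi}\,\big(\sqrt k-\sqrt{k-1}\big)+O\big(M^{-1/2}k^{-3/2}+K^{-1/2}\big).$$
Together with the antisymmetry in (11), we obtain
$$\sum_{k=1}^K(\mathbb EZ_k)^2=\frac4\pi\log K+O(1). \tag{12}$$
For large $M$ and $K$, the outermost bins are biased by about $1.6$ nominal standard errors. Increasing $M$ does not remove this effect.

For any $B$ satisfying (S) and any initial distribution, (11) is the limit of $\mathbb E\,\xi_i$ as $\Delta t\to0$ with $N$ fixed. To see this, write $W(s\Delta t)=\sqrt{\Delta t}\,\tilde W(s)$ with a fixed Brownian motion $\tilde W$. Then $(Y_j-Y_0)/\sqrt{\Delta t}\to\tilde W(j)$ almost surely. The ranks are eventually those of the $\tilde W(j)$, and dominated convergence applies.

### 4.4 Bias for long stationary trajectories

In the opposite regime the bias is of order $1/T$, and for small $\Delta t$ it depends only on the stationary density.

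**Corollary 1.** *Assume (C) with constant $D$, and fix $K$. Let $\rho_X$ be the stationary density of $X$ and $x_u$ its $u$-quantile. Put $\theta(u)=2u(1-u)/\rho_X(x_u)$, with $\theta(0)=\theta(1)=0$. Then*
$$\lim_{\Delta t\to0}\ \lim_{M\to\infty}\ T\;\mathbb E(\hat A_k-\bar A_k)=K\Big[\theta\Big(\frac kK\Big)-\theta\Big(\frac{k-1}K\Big)\Big].$$

The proof passes to the limit in (10) and is given in Appendix A.

## 5 MSE of the Drift and Diffusion Estimators

Let $d^2$ be the minimum of $\mathbb E\sum_{i=1}^N(\xi_i-G_i)^2$ over all couplings of $\xi$ with independent standard Gaussian variables $G_1,\dots,G_N$. Thus $d$ is the quadratic Wasserstein distance between the two vectors. The sum is not divided by $N$.

**Theorem 3.**

*(a) Under (M), $d^2\le2\log(N+1)$ for all $N$ and $\Delta t$.*

*(b) Under (C), there is a sequence $\varepsilon_N\to0$, depending only on $B$, such that*
$$d^2\le(2+\varepsilon_N)\log N$$
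*for all $N\ge2$ and all $\Delta t\le1$ with $\kappa\Delta t\le\log2$.*

*(c) Under (S), $\liminf_{\Delta t\to0}d^2\ge\frac4\pi\log N-O(1)$.*

We use Talagrand's inequality [12]: the squared Wasserstein distance from a law on $\mathbb R^N$ to the standard Gaussian law is at most twice the relative entropy. By (5), the relative entropy of $\xi$ is at most $\log(N+1)$, which proves (a). Part (c) follows from $d^2\ge\sum_i(\mathbb E\,\xi_i)^2$ and section 4.3 with $M=1$.

Part (b) needs a further idea, because (5) is false for drifts which increase somewhere. We evaluate the increasing part of the drift along a copy of each step, translated to the stationary quantile which corresponds to the rank of that step. The resulting maps are 1-Lipschitz, so Lemma 1 applies to them. This modification anticipates the future, and its entropy cost contains a stochastic integral with non-zero mean. We control that mean by Lemma 2 and Theorem 2. The details are in Appendix B.

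### 5.1 MSE of the Drift Estimator

Let $D$ be constant. Passing from $\xi$ to $Z$ is an orthogonal projection. An optimal coupling therefore provides independent standard Gaussians $G_k'$ with $\sum_k\mathbb E(Z_k-G_k')^2\le d^2$. It follows that
$$\sum_{k=1}^K\Big[(\mathbb EZ_k)^2+\big(\sqrt{\operatorname{Var}Z_k}-1\big)^2\Big]\le d^2 . \tag{13}$$
By (3) and the triangle inequality, we also have
$$\Bigg|\Big(\frac1K\sum_{k=1}^K\mathbb E(\hat A_k-\bar A_k)^2\Big)^{1/2}-\frac D{\sqrt{M\Delta t}}\Bigg|\le\frac{D\,d}{\sqrt T}. \tag{14}$$

In the settings of Theorem 3(a) and (b), the averaged MSE is therefore asymptotic to $D^2/(M\Delta t)$ whenever $K/\log N\to\infty$. No condition on $M$ is needed, and $M=1$ is allowed. By (13), at most $d^2/\varepsilon^2$ bins have a bias larger than $\varepsilon$ nominal standard errors, however many bins there are.

### 5.2 MSE of the Diffusion Estimator

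Let $D$ be constant, and let $\chi_k^2$ be the average of $G_i^2$ over the $k$-th block. The variables $M\chi_k^2$ are independent and chi-squared with $M$ degrees of freedom. The quantity $\sqrt{M\Delta t}\,\hat D_k$ is the Euclidean norm of the increments in the $k$-th bin. The triangle inequality and $(\int_jA\,ds)^2\le\Delta t\int_jA^2ds$ give, under the same coupling,
$$\Big(\frac1K\sum_{k=1}^K\mathbb E(\hat D_k-D\chi_k)^2\Big)^{1/2}\le\frac{D\,d}{\sqrt N}+\Big(\frac{\Delta t}T\,\mathbb E\int_0^TA^2(X)\,ds\Big)^{1/2}. \tag{15}$$
The fluctuations of $\chi_k$ are of order $M^{-1/2}$. In the settings of Theorem 3(a) and (b), the contribution of sorting is negligible compared with them when $K/\log N\to\infty$. The last term in (15) comes from the drift within each step.

## 6 Examples

**Cubic process.** The first model in [1] is $dX=-X^3dt+2^{-1/2}(1+X)\,dW$ on $(-1,\infty)$. Here $H(x)=\sqrt2\log(1+x)$ maps the interval onto $\mathbb R$, and
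$$\frac{d}{dx}\Big(\frac AD-\frac{D'}2\Big)=-\frac{\sqrt2\,x^2(3+2x)}{(1+x)^2}\le0 .$$
Thus (M) holds, although the noise is multiplicative. Theorems 1(a) and 3(a) apply at every time-step.

**Double-well potential.** For $A(x)=-2x(x^2-1/2)$ and $D=1/2$ we have $A'=1-6x^2$, so $\kappa=1$. The bound (5) fails by Theorem 1(b). The stationary process satisfies (C), so Corollary 1 applies, and Theorem 3(b) holds for all $\Delta t\le\log2$. The double-well model with quadratic $D$ in [1] is not covered, because its map $H$ is bounded.

**Size of the bias.** For Brownian data with $M=500$ and $K=20$, formula (11) gives $\mathbb EZ_1\approx1.4$. The estimated drift in the outermost bins points inwards by about $1.4$ nominal standard errors on average, although the true drift is zero.

## 7 Conclusion

Equal-count bins use the whole dataset, at the price of depending on the noise which they average. For non-increasing drifts this dependence is exactly a conditioning on one event of probability $1/(N+1)$. For these drifts, and for stationary confining drifts with a bounded time-step, its total effect on all bins is at most of order $\log N$. Hence, for additive noise, the error $D^2/(M\Delta t)$ remains correct on average once the number of bins is much larger than $\log N$. The bias which remains acts as a restoring force. It is of order $1/T$ for long stationary trajectories and a fixed number of bins. For short trajectories it is comparable with the standard error in the outer bins.

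We have not determined the best constant in Theorem 3, which lies between $4/\pi$ and $2$. The lower bound uses $\Delta t\to0$, and we do not know whether the logarithm is needed under (C) at a fixed time-step. All our arguments use the ordering of the real line, so they do not cover systems of equations.

## Appendix A. Bias for stationary trajectories

We assume (C) and $\Delta t\le1$, and denote by $P_t$ the semigroup of (2).

**Gradient bound.** For measurable $g$ with values in $[0,1]$,
$$\operatorname{Lip}(P_tg)\le C\,t^{-1/2}e^{-ct}. \tag{16}$$

For $t\le1$ we use coupling by change of measure [14]. Start two solutions at $y$ and $y+\delta$ with the same noise, and give the upper one the extra drift $-(\delta/t)e^{\kappa s}$ until they meet. Until then their distance is at most $\delta e^{\kappa s}(1-s/t)$, so they meet by time $t$. The extra drift costs relative entropy at most $\delta^2e^{2\kappa t}/(2t)$, and Pinsker's inequality gives (16).

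For $t>1$ we write $P_tg=P_{t-1}P_1g$ and use the following result of Eberle [15]. If $(B(y)-B(y'))/(y-y')$ is bounded above, and is at most a negative constant for large $|y-y'|$, then $\operatorname{Lip}(P_th)\le Ce^{-ct}\operatorname{Lip}(h)$ for all Lipschitz $h$. Both conditions follow from (C).

**Bounds on $\beta_r$.** Let $g_t=P_t\mathbf 1_{(x,\infty)}$, which is a classical solution of the backward equation for $t>0$. Gaussian integration by parts in (9) gives, for $n\ge1$,
$$c_{n+1}(x)=\Delta t\;\mathbb E_x\big[g_{n\Delta t}'(Y_1)\,\Theta\big],\qquad \Theta=\frac{\partial Y_1}{\partial\Delta W_0}\in(0,e^{\kappa\Delta t}]. \tag{17}$$
Also $c_1\le\sqrt{\Delta t}$. By (16),
$$\sum_n\sup_xc_n(x)\le C,\qquad \sum_nn\,\sup_xc_n(x)\le C/\Delta t. \tag{18}$$

We now use (10) in two ways. First, sum it over $r$, with $s=r-p$ as a new index, and use (9) to sum over $p$. Second, for a single $r$, bound each of the at most $n$ inner terms by $\sup c_n$. This gives
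$$\sum_r\beta_r\le CN,\qquad 0\le\beta_r\le C/\Delta t. \tag{19}$$

**Proof of Corollary 1.** Fix $\Delta t$, let $r/N=u\in(0,1)$, and put $q=F^{-1}(u)$. The threshold $z_n$ is a continuous function of $x$ with values in $[-\infty,\infty]$, because $Y_n-x$ is jointly continuous and strictly increasing in $z$. Almost surely, no interior point of a loop equals $x$. Bounded convergence then shows that $\omega_{n,p}$ is continuous.

By ergodicity, $Y_{r-p:N-n}\to q$ in probability as $N\to\infty$, for fixed $n$ and $p$. The second bound in (18) allows us to pass to the limit in (10), so $\beta_r\to\sum_nc_n(q)$.

Now let $\Delta t\to0$ in (17) with $x=q$. Then $Y_1\to q$ and $\Theta\to1$, and $g_t'(y)$ is continuous in $(t,y)$. By (16) and dominated convergence,
$$\sum_nc_n(q)\to\int_0^\infty g_t'(q)\,dt .$$
The backward equation reads $\rho\,\partial_tg=\frac12(\rho g')'$. We integrate it over $y<q$ and $t>0$. The boundary term at $-\infty$ vanishes by (16), and we obtain
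$$\tfrac12\rho(q)\int_0^\infty g_t'(q)\,dt=\lim_{t\to\infty}\mathbb P\big(Y(0)<q<Y(t)\big)=u(1-u).$$
Since $\rho(q)=D\rho_X(x_u)$, the iterated limit of $D\beta_r$ is $\theta(u)$. Finally, (3) gives $T\,\mathbb E(\hat A_k-\bar A_k)=KD(\beta_{kM}-\beta_{(k-1)M})$. ∎

## Appendix B. Proof of Theorem 3(b)

**Reference maps.** Write $B=B_0+B_1$, where $B_1(y)=\int_0^y\max(B',0)$. Then $B_0$ is non-increasing. The function $B_1$ is non-decreasing, $\kappa$-Lipschitz, and constant on each of $(-\infty,-R]$ and $[R,\infty)$. Put
$$L=\max\big(1,\sqrt{2\Delta t\log N}\big),\qquad J=[-R-L,R+L],\qquad q_i=N\int_{(i-1)/N}^{i/N}\Pi F^{-1}(u)\,du,$$
where $\Pi$ is the projection onto $J$. With $\rho_J=\min_J\rho$ we have
$$0\le q_{i+1}-q_i\le\frac1{N\rho_J},\qquad q_N-q_1\le|J|. \tag{20}$$

Define $f_i(y,w)=y+z(\Delta t)$, where
$$z(s)=w(s)+\int_0^s\big[B_0(y+z)+B_1(q_i+z)\big]\,dv .$$
These maps are 1-Lipschitz in $y$. Indeed, let $\tilde z$ correspond to $y+\delta$ with $\delta>0$, and put $a=z-\tilde z$. Then $a(0)=0$ and
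$$a'=\big[B_0(y+z)-B_0(y+z+\delta-a)\big]+\big[B_1(q_i+z)-B_1(q_i+z-a)\big].$$
Thus $a'\ge\kappa a$ when $a\le0$, and $a'\le\kappa a$ when $a\ge\delta$. Hence $0\le a(\Delta t)\le\delta e^{\kappa\Delta t}\le2\delta$, and
$$|f_i(y+\delta,w)-f_i(y,w)|=|\delta-a(\Delta t)|\le\delta .$$

**Entropy bound.** For $s$ in the $j$-th step, define the bounded adapted processes
$$b_i(s)=B_1\big(q_i+Y(s)-Y_j\big),\qquad e_i(s)=B_1(Y(s))-b_i(s).$$
Put $U^{j,i}(s)=W^j(s)+\int_{t_j}^{t_j+s}e_i\,dv$. Then $Y_{j+1}=f_i(Y_j,U^{j,i})$ for every $i$. For a fixed bijection $\sigma$ let
$$\Lambda_\sigma=\exp\sum_j\Big(\int_je_{\sigma(j)}\,dW+\tfrac12\int_je_{\sigma(j)}^2\,ds\Big).$$
By Girsanov's theorem, under $\Lambda_\sigma^{-1}\mathbb P$ the pieces $U^{j,\sigma(j)}$ have joint law $\gamma^N$ and are independent of $Y_0$.

Let $U=(U^{(i)})$, where $U^{(i)}=U^{j,i}$ for $r_j=i$, and let $\Lambda$ be $\Lambda_\sigma$ at $\sigma(j)=r_j$. Stochastic integrals are always computed with a fixed index, and the rank is substituted afterwards. Split the expectation according to the ranks and $r_*$, as in (6), and apply Lemma 1 to $g_i=f_i(\cdot,w_i)$. For bounded measurable $\psi$ we obtain
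$$\mathbb E\big[e^{\psi(U)}\Lambda^{-1}\big]=\mathbb E\int e^{\psi(w)}\sum_{m=0}^N\#\{\sigma\text{ consistent for }(Y_0,m,w)\}\,\gamma^N(dw)\le(N+1)\int e^\psi\,d\gamma^N .$$
Jensen's inequality gives
$$\mathbb E\,\psi(U)-\log\int e^\psi d\gamma^N\le\log(N+1)+\mathbb E\log\Lambda .$$
The supremum of the left side over $\psi$ is the relative entropy of $U$ with respect to $\gamma^N$. This entropy is therefore at most $\log(N+1)+S_1/2+S_2$, where
$$S_1=\mathbb E\sum_j\int_je_{r_j}^2\,ds,\qquad S_2=\mathbb E\sum_j\int_je_{r_j}\,dW .$$

The vector $\zeta_i=U^{(i)}(\Delta t)/\sqrt{\Delta t}$ obeys the same entropy bound with respect to the standard Gaussian law. By the Cauchy–Schwarz inequality, $\mathbb E|\zeta-\xi|^2\le S_1$. Talagrand's inequality now yields
$$d\le\sqrt{2\log(N+1)+S_1+2S_2}+\sqrt{S_1}. \tag{21}$$
We estimate the two types of terms separately.

**Type 1: the term $S_1$.** If $|z|\le L$, then $B_1(y+z)=B_1(\Pi y+z)$ for all $y$. Hence
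$$|e_i(s)|\le\kappa\,|\Pi Y_j-q_i|+2R\kappa\,\mathbf 1\{|Y(s)-Y_j|>L\}. \tag{22}$$

The stationary process is reversible. Subtracting equation (2) for the time-reversed path from equation (2) itself, as in [16], expresses $2(Y(s)-Y(0))$ as the difference of two $N(0,s)$ variables. Thus, for $s\le\Delta t$,
$$\mathbb P\big(|Y(s)-Y(0)|>L\big)\le2e^{-L^2/(2\Delta t)}\le2/N .$$
The second term in (22) therefore contributes at most $CT/N\le C$ to $S_1$.

For the first term we use a quantile estimate of the kind studied in [17]. Let $F_N$ be the empirical distribution function of $Y_0,\dots,Y_{N-1}$. By Jensen's inequality,
$$\Delta t\sum_i(\Pi Y_{i:N}-q_i)^2\le T\,I,\qquad I=\int_0^1\big(\Pi F_N^{-1}(u)-\Pi F^{-1}(u)\big)^2du .$$
Since $B(y)\operatorname{sign}(y)\le-1$ for large $|y|$, we have $F(1-F)\le C\rho$. Equivalently, $(\ell\circ F)'\ge1/C$, where $\ell(u)=\log\frac u{1-u}$.

Write the integrand of $I$ as $2\int|y-\Pi F^{-1}(u)|\,dy$, taken over $y$ strictly between the two projected quantiles. For such $y$ we have $y\in J$, the number $u$ lies between $F(y)$ and $F_N(y)$, and
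$$|y-\Pi F^{-1}(u)|\le C\,|\ell(u)-\ell(F(y))| .$$
The integral of $|\ell(u)-\ell(F(y))|$ over these $u$ is the relative entropy of the Bernoulli law with parameter $F_N(y)$ with respect to the one with parameter $F(y)$. It is at most their chi-squared divergence, so
$$I\le C\int_J\frac{(F_N-F)^2}{F(1-F)}\,dy .$$

A density on $\mathbb R$ with $\min(F,1-F)\le C\rho$ satisfies a Poincaré inequality [13]. Correlations of the stationary process are therefore at most $e^{-ct}$, and $\operatorname{Var}F_N\le CF(1-F)/T$. We conclude that
$$S_1\le C|J|+C\le C\sqrt{\log N}. \tag{23}$$

**Type 2: the term $S_2$.** The stochastic integrals of $B_1(Y)$ and of $b_N$ have mean zero, and
$$b_{r_j}=b_N-\sum_{r=1}^{N-1}\mathbf 1\{r_j\le r\}\,(b_{r+1}-b_r).$$
Apply Lemma 2 to the non-negative process $\kappa(q_{r+1}-q_r)-(b_{r+1}-b_r)$. This gives
$$S_2=\sum_{r=1}^{N-1}\sum_j\mathbb E\Big[\mathbf 1\{r_j\le r\}\int_j(b_{r+1}-b_r)\,dW\Big]\le\kappa\sum_{r=1}^{N-1}(q_{r+1}-q_r)\,\beta_r .$$
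By (19) and (20),
$$S_2\le C\min\big(1/\rho_J,\ |J|/\Delta t\big).$$

Fix $L_0>1$. If $L\le L_0$, the first entry of the minimum is bounded by a constant depending only on $B$ and $L_0$. If $L>L_0$, then $\Delta t=L^2/(2\log N)$, and the second entry is at most $C(\log N)/L_0$. Since $L_0$ is arbitrary, $S_2\le o(\log N)$ uniformly in $\Delta t$. Inserting this bound and (23) into (21) completes the proof. ∎
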